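# When Do One-Unit Hulls Describe a Whole Layer? An Exact Criterion and Sharp Gap Bounds from the Input-Sharing Graph

Claude

*Autonomous unpublished manuscript*

**Abstract:** Azuma, Kim, and Yamashita showed that the convex hull of two ReLU units joined by a regular rank-one edge is, in reduced coordinates, the intersection of the two one-unit hulls. We determine all layers over a box with this property, for any number of units, any weights, and arbitrary continuous activations. The criterion consists of two affineness conditions on faces of the box and a sign condition on cycles of units and shared inputs. We then measure the loss when the units are regular but the signs are arbitrary. For convex activations and a prescribed input-sharing graph of clique number $\Delta$, the worst ratio of the relaxation gap to the convex-hull gap is exactly $2/(1+\beta_\Delta)$, where $\beta_\Delta$ is the expected absolute average of $\Delta$ random signs. This constant is $4/3$ for $\Delta=2,3$ and is always below $2$. Convexifying any fixed number of units jointly does not improve the worst case for a given clique number.

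**Keywords:** neural network verification; simultaneous convexification; input-sharing graph; signed graph; ideal formulation.

**Mathematics Subject Classification:** 90C26; 90C57; 05C22; 68T07.

## 1 Introduction

Many verifiers bound the output of a neural network by replacing each unit with a convex set and intersecting these sets. Over a box, the best choice is the convex hull of the graph of the unit as a function of all its inputs. This one-unit hull is known for ReLU [1, 19] and for convex and S-shaped activations [7, 18]. The intersection can still be larger than the hull of the layer, which has motivated multi-unit relaxations [15, 16].

We consider a layer

$$x_j=f_j(u):=\varphi_j(v_j(u)),\qquad v_j(u)=w_j^\top u+b_j\qquad(j=1,\dots,m)$$

with continuous activations $\varphi_j$, and the verification problem

$$\gamma^*(c,d):=\max\{c^\top f(u)+d^\top u\mid u\in\mathcal U\} \tag{1.1}$$

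over a box $\mathcal U$. The term $d^\top u$ accounts for units that are affine on $\mathcal U$.

Our starting point is the work of Azuma, Kim, and Yamashita [3]. They introduced the input-sharing graph, in which two units are adjacent if they have a common input. For a *regular rank-one edge*, they proved that the two reduced one-unit hulls describe the two-unit hull exactly [3, Theorem 5.3]. Thus units can interact without any loss in the one-unit relaxation. We ask: **which layers have this property, and how much can be lost on regular layers that lack it?**

The closest other results concern special classes of functions. Supermodular functions can be convexified separately from above, because one rounding serves all of them [12, 17, 18]; see [20] for a recent extension. The standard linearization of a family of binary monomials is exact if and only if their hypergraph is Berge-acyclic [6, 8]. For a bilinear function, exactness of the McCormick relaxation is decided by the signs along cycles [4, 14], and its gap ratio is studied in [4, 13]. We borrow threshold rounding, gluing at a binary variable, and the gap ratio from this literature. The difficulty here is that both envelopes of every unit matter, extreme points can lie over fractional inputs, and the activations are not assumed to have any particular shape.

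Our contributions are the following.

1. We give a necessary and sufficient condition for the one-unit hulls to describe the layer hull (Theorem 4.6). Necessity rests on a construction, valid for every continuous activation, of hull points with only one representation as a convex combination.
2. We deduce that the regularity hypothesis of [3] is necessary for its reduced edge, up to equality, and that rank one can be replaced by a sign condition. We also determine when the ideal one-unit formulations of [1] remain ideal for a layer.
3. For every input-sharing graph, we find the exact worst-case gap ratio of regular layers with convex activations (Theorem 5.2).
4. We show that groups of bounded size do not improve this constant (Theorem 5.3).

Section 2 formulates the relaxation. Section 3 introduces the signed incidence graph and regular units. Section 4 proves the criterion, Section 5 proves the gap bounds, and Section 6 concludes. Appendix A gives examples and explains why we extend the hull theorem of [3] but not its sums-of-squares (SOS) statement.

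## 2 Problem Formulation and One-Unit Hulls

### 2.1 The layer hull and its relaxation

After removing fixed inputs and rescaling, we take $\mathcal U=[0,1]^n$. Define

$$\mathcal C:=\operatorname{conv}\{(u,f(u))\mid u\in\mathcal U\},\qquad \mathcal C_j:=\operatorname{conv}\{(u,f_j(u))\mid u\in\mathcal U\},$$

$$\mathcal R:=\{(u,x)\mid (u,x_j)\in\mathcal C_j\ \ (j=1,\dots,m)\}.$$

These sets are compact and convex, and $\mathcal C\subseteq\mathcal R$. The layer is **exact** if $\mathcal C=\mathcal R$. Equivalently, maximizing $c^\top x+d^\top u$ over $\mathcal R$ gives $\gamma^*(c,d)$ for all $(c,d)$.

A unit that is affine on $\mathcal U$ adds the same equation to $\mathcal C$ and $\mathcal R$. We delete such units, and then all unused inputs. Thus **no $f_j$ is affine on $\mathcal U$**.

Two operations preserve exactness. We may *complement* an input by replacing $u_k$ with $1-u_k$. We may *reverse* a unit by replacing $(w_j,b_j,\varphi_j(s))$ with $(-w_j,-b_j,\varphi_j(-s))$.

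An *$I$-face* of $\mathcal U$ is a face whose set of free coordinates is $I$. The function $f_j$ is affine on a face $F$ exactly when $\varphi_j$ is affine on the interval $v_j(F)$.

### 2.2 Representations and threshold rounding

All random vectors in $\mathcal U$ below have finite support. A *representation* of $(u,x_j)\in\mathcal C_j$ is the law of a random vector $\xi\in\mathcal U$ with $\mathbb E\xi=u$ and $\mathbb Ef_j(\xi)=x_j$. A point of $\mathcal R$ lies in $\mathcal C$ exactly when one law serves all units.

**Lemma 2.1 (restriction).**

(a) Exactness passes to subsets of the units and to faces of $\mathcal U$.

(b) Let $u$ lie in the relative interior of a face $F$. If $\mathcal C_j$ has only one point over $u$, then $f_j$ is affine on $F$.

*Proof.* (a) A point of the relaxation of a sublayer extends to $\mathcal R$ by setting $x_j=f_j(u)$ for the omitted units. A random vector in $\mathcal U$ whose mean lies in a face is supported on that face.

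(b) The concave envelope of $f_j$ minus its convex envelope is nonnegative and concave on $F$. It vanishes at $u$, hence on $F$. So $f_j$ is both convex and concave there. ∎

The next lemma is known [12, 18]. We include its short proof.

**Lemma 2.2 (threshold rounding).** Let $h$ be convex, $w\ge0$, and $\theta$ uniform on $[0,1]$. Put $T_k=\mathbf 1[\theta\le u_k]$. Then $\mathbb Eh(w^\top\xi)\le\mathbb Eh(w^\top T)$ for every random $\xi\in\mathcal U$ with mean $u$.

*Proof.* Only finitely many values of $h$ occur, so we may take $h$ piecewise linear. It then suffices to treat $h(s)=\max\{s-a,0\}$. With $\pi=\Pr(w^\top\xi>a)$,

$$\mathbb Eh(w^\top\xi)\le\sum_kw_k\min\{u_k,\pi\}-a\pi=\mathbb E\big[(w^\top T-a)\mathbf 1[\theta\le\pi]\big]\le\mathbb Eh(w^\top T).\qquad∎$$

We call the law of $T$ the *threshold law*.

## 3 Shared Inputs, the Signed Incidence Graph, and Regular Units

### 3.1 The three conditions

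Let $S_j=\operatorname{supp}w_j$. The input-sharing graph $H$ joins distinct units $i,j$ when $S_i\cap S_j\ne\emptyset$. An input is *shared* if at least two units use it. Let $D$ be the set of shared inputs, and split $S_j$ into $D_j=S_j\cap D$ and the set $P_j=S_j\setminus D$ of *private* inputs.

**Definition 3.1 (signed incidence graph and regular units).** The bipartite graph $G$ joins each unit $j$ to each $k\in D_j$ by an edge of sign $a_{jk}=\operatorname{sgn}w_{jk}$. The sign of a cycle is the product of its edge signs. Unit $j$ is *regular* if $f_j$ is affine on every $D_j$-face. A layer is regular if all its units are.

A ReLU unit is regular when its shared inputs cannot move $v_j$ from a negative to a positive value while its private inputs are at their bounds. The criterion consists of three conditions.

- **(E1)** For every $j$ and every $k\in D_j$, the function $f_j$ is affine on every $\{k\}$-face.
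- **(E2)** Every unit on a cycle of $G$ is regular.
- **(E3)** Every cycle of $G$ is positive.

They are invariant under complementing and reversing.

### 3.2 Irregular units and local value functions

A unit can satisfy (E1) without being regular, as $\operatorname{ReLU}(u_1+u_2-1)$ does when both inputs are shared. Every such unit contains a copy of this example. Write $\eta_k(u)=2u_k-1$.

**Lemma 3.2 (structure of an irregular unit).** Suppose that unit $j$ satisfies (E1) and is not affine on a $D_j$-face $F$. For any distinct $k,l\in D_j$, we have $|w_{jk}|=|w_{jl}|$, and $F$ contains a $\{k,l\}$-face on which

$$f_j=\text{(affine function)}+\kappa\,|a_{jk}\eta_k+a_{jl}\eta_l|,\qquad\kappa\neq0. \tag{3.1}$$

*Proof.* Complement inputs so that $w_j\ge0$. There is an interior point $\tau$ of $v_j(F)$ such that $\varphi_j$ is affine on no neighborhood of $\tau$. By (E1), $\tau$ is not interior to the image of an edge of $F$. Hence every increasing edge path in $F$ that starts below $\tau$ and ends above $\tau$ has a vertex with $v_j=\tau$.

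Apply this to a path from the bottom to the top of $F$ that raises $u_k$ first and $u_l$ last. We obtain a vertex $y$ with $v_j(y)=\tau$, $y_k=1$, and $y_l=0$. On the $\{k,l\}$-face through $y$, the increasing path that avoids $y$ has values

$$\tau-w_{jk},\qquad\tau-w_{jk}+w_{jl},\qquad\tau+w_{jl}.$$

Therefore $w_{jk}=w_{jl}$. By (E1), $\varphi_j$ is affine on $[\tau-w_{jk},\tau]$ and on $[\tau,\tau+w_{jk}]$. The slopes differ by the choice of $\tau$, which gives (3.1). ∎

Fix $(c,d)$ and eliminate the private inputs by setting

$$V_j(t):=\max\{c_jf_j(p,t)+d_{P_j}^\top p\mid p\in[0,1]^{P_j}\}\qquad(t\in[0,1]^{D_j}).$$

Then $V_j(t)=h_j(s_j(t))$, where $s_j(t)=w_{j,D_j}^\top t$ and $h_j$ is continuous. Every random $\xi\in[0,1]^D$ with mean $u_D$ satisfies

$$\gamma^*(c,d)\ge d_D^\top u_D+\sum_j\mathbb EV_j(\xi_{D_j}). \tag{3.2}$$

**Lemma 3.3 (convexity of the value function).** Let $\Phi$ be a face of $[0,1]^{D_j}$. Suppose that $f_j$ is affine on $\{p\}\times\Phi$ for every $p\in\{0,1\}^{P_j}$. Then $h_j$ is convex on $s_j(\Phi)$, whatever the sign of $c_j$.

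*Proof.* Let $s_0$ be interior to $s_j(\Phi)$, and let $p$ be a maximizer at $s_0$. If $p$ is a vertex, keep it fixed as $s$ varies. Otherwise choose a fractional coordinate $p_k$ and replace it by $p_k-(s-s_0)/w_{jk}$, which keeps the pre-activation fixed. In both cases we obtain an affine minorant of $h_j$ near $s_0$ that is tight at $s_0$.

Suppose that $h_j$ exceeds one of its chords. Let $s_0$ be the largest maximizer of the excess between the ends of the chord. The minorant at $s_0$ must be parallel to the chord. The excess is then also maximal slightly to the right of $s_0$, a contradiction. ∎

## 4 Exactness of the One-Unit Relaxation and the Main Theorem

We first construct hull points that force the law of the inputs. We then use them to prove necessity, and finally prove sufficiency by rounding.

### 4.1 Hull points with a unique representation

**Lemma 4.1 (a forced two-point law).** Let $g(u)=\psi(w^\top u)$ be continuous and not affine on $[0,1]^\nu$, where $w>0$. Suppose that $g$ is affine on the $I$-face through the origin, with $I\ne\emptyset$. Then there is $q\in[0,1]^\nu$, equal to $1$ on $I$ and positive in some other coordinate, such that the only representation of

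$$\big(\tfrac12q,\ \tfrac12(g(0)+g(q))\big)$$

is the uniform law on $\{0,q\}$.

*Proof.* Put $a=\sum_{k\in I}w_k>0$. Subtracting an affine function from $\psi$ and changing its sign do not affect the claim. We may therefore assume that $\psi=0$ on $[0,a]$ and that

$$M:=\max\{\psi(s)/s\mid0<s\le w^\top\mathbf 1\}>0.$$

Let $s^*>a$ be the smallest maximizer. Start from the indicator vector of $I$ and raise the other coordinates one at a time until $w^\top q=s^*$. Then $q$ has at most one fractional coordinate.

Let $\xi$ represent the stated point, and put $s=w^\top\xi$. The nonnegative variable $Ms-\psi(s)$ has mean zero. Hence $s=0$ or $s\ge s^*$ almost surely. Since $\mathbb Es=s^*/2$, we get $\Pr(s>0)\le1/2$. On the other hand, $\xi=0$ when $s=0$, so for $k\in I$,

$$\tfrac12=\mathbb E\xi_k\le\Pr(s>0).$$

Thus the event $\{s>0\}$ has probability $1/2$. On it, $s=s^*$ and the conditional mean of $\xi$ is $q$. Each coordinate with $q_k\in\{0,1\}$ therefore equals $q_k$ on this event. The equation $w^\top\xi=s^*$ determines the remaining coordinate. ∎

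**Lemma 4.2 (nested supports).** Let $g_1,g_2$ be units that are not affine on $[0,1]^\nu$, and suppose that all weights of $g_1$ are nonzero. Then the pair is not exact.

*Proof.* Suppose that the pair is exact. It suffices to find, for one unit, a hull point with a unique representation over an interior point $u$. Exactness then leaves only one point over $u$ in the hull of the other unit, contrary to Lemma 2.1(b).

We use induction on $\nu$. For $\nu=1$, the hull of $g_1$ has at least three extreme points, all on its graph. One lies over an interior point, and it has a unique representation.

Let $\nu\ge2$. By induction and Lemma 2.1(a), at least one unit is affine on each facet. We claim that some unit has only nonzero weights and is affine on a facet. If $g_1$ is affine on no facet, then $g_2$ is affine on all of them. In that case $g_2$ has no zero weight, since otherwise it would be affine on the cube. This proves the claim.

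Complement inputs to make the weights of this unit positive. If the facet misses the origin, complement all inputs and reverse the unit. Lemma 4.1 now applies with $|I|=\nu-1$. All coordinates of $q$ are positive, so $q/2$ is interior. ∎

### 4.2 Necessity of the three conditions

**Proposition 4.3 (pairs of units).** If the layer is exact and $i\ne j$, then $f_j$ is affine on every $S_i$-face. In particular, (E1) holds.

*Proof.* On an $S_i$-face, $f_i$ is not affine and has only nonzero weights. Apply Lemmas 2.1(a) and 4.2. For $k\in D_j$, every $\{k\}$-face lies in an $S_i$-face for some $i\ne j$. ∎

**Proposition 4.4 (cycles).** An exact layer satisfies (E2) and (E3).

*Proof.* Call a cycle of $G$ *bad* if it is negative or contains an irregular unit. Suppose that $Z$ is a shortest bad cycle, and let its length be $2\ell$.

*Step 1: an irregular unit $j$ on $Z$ shares only its two neighbors on $Z$ with other units of $Z$.*

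If $\ell=2$, there is no such unit. Indeed, its two neighbors would belong to the support of the other unit, and Lemma 3.2 would contradict Proposition 4.3.

Let $\ell\ge3$. Suppose that $k\in S_j\cap S_i$ for another unit $i$ of $Z$, and that $k$ is not next to $j$ on $Z$. If $k$ lies on $Z$, the chord $jk$ gives a shorter cycle through $j$. Otherwise, the path $j,k,i$ and a shortest arc of $Z$ from $i$ to $j$ form a cycle of length at most $\ell+2<2\ell$. Either cycle contains $j$ and is bad, a contradiction.

*Step 2: each unit can force a relation between its neighbors.*

Let $k,l$ be the neighbors on $Z$ of a unit $j$. If $j$ is regular, apply Lemma 4.1 on $[0,1]^{S_j}$ with $I=D_j$, after complementing the inputs of negative weight. This prescribes $u_{S_j}$ and $x_j$, with $u=1/2$ on $D_j$, such that every representation satisfies

$$a_{jk}\eta_k(\xi)=a_{jl}\eta_l(\xi)\in\{-1,1\}. \tag{4.1}$$

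If $j$ is irregular, prescribe $u_{S_j}$ to be the center of the $\{k,l\}$-face from Lemma 3.2. By (3.1), the value $x_j$ fixes the expectation of $|a_{jk}\eta_k(\xi)+a_{jl}\eta_l(\xi)|$, and both $2$ and $0$ are attainable. The first choice forces (4.1). The second forces

$$a_{jk}\eta_k(\xi)=-a_{jl}\eta_l(\xi). \tag{4.2}$$

*Step 3: the relations can be made inconsistent.*

If $Z$ is negative, use (4.1) at every unit. Otherwise use (4.2) at one irregular unit and (4.1) at all other units.

By Step 1, any coordinate prescribed by two units of $Z$ receives the value $1/2$ from both. Choosing the unprescribed inputs arbitrarily, we obtain a point in the relaxation of the sublayer formed by these units. By exactness, it has a common representation $\xi$.

Following the relations around $Z$ gives $\eta_k(\xi)=-\eta_k(\xi)$ for every input $k$ on $Z$. This contradicts (4.1), which is imposed at least once. ∎

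### 4.3 Assembly from local laws to a global law

**Proposition 4.5 (sufficiency).** A layer satisfying (E1)–(E3) is exact.

*Proof.* By Harary's theorem [11], a signed graph with only positive cycles can be made all-positive by switching signs at vertices. So by (E3), after complementing and reversing, all edges of $G$ are positive. Fix $(u,x)\in\mathcal R$ and $(c,d)$.

For each $j$, we first find a law $\mu_j$ on $\{0,1\}^{D_j}$ that maximizes $\mathbb EV_j$ among all laws on $[0,1]^{D_j}$ with mean $u_{D_j}$. If $j$ is regular, we take the threshold law, by Lemmas 3.3 and 2.2.

Let $j$ be irregular. Each $t\in[0,1]^{D_j}$ is a convex combination of the vertices of the slice $\{t'\in[0,1]^{D_j}\mid s_j(t')=s_j(t)\}$. These vertices lie on edges of the cube, and $V_j$ is constant on the slice. By (E1) and Lemma 3.3, $V_j$ is convex on each edge. Thus any law can be moved to $\{0,1\}^{D_j}$ without changing its mean or decreasing $\mathbb EV_j$. An optimal $\mu_j$ exists by compactness.

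Next we glue these laws. Delete the irregular units from $G$, and give the inputs of each remaining component their threshold law. Its marginal on $D_j$ is $\mu_j$ for each unit $j$ of that component.

By (E2), contracting these components in $G$ produces a forest without parallel edges. Its nodes are the components and the irregular units. Root each tree and visit parents before children. When a node is reached, at most one of its inputs, say $k$, has been drawn. That input has the Bernoulli law with mean $u_k$, as it does under the law of the node. Draw the other inputs from the law of the node, conditioned on this input if there is one.

The resulting $\xi\in\{0,1\}^D$ has mean $u_D$ and marginal $\mu_j$ on every $D_j$. A representation $\xi^j$ of $(u,x_j)$ gives

$$c_jx_j+d_{P_j}^\top u_{P_j}\le\mathbb EV_j(\xi^j_{D_j})\le\mathbb EV_j(\xi_{D_j}).$$

Summing and using (3.2) yields $c^\top x+d^\top u\le\gamma^*(c,d)$. Since $(c,d)$ was arbitrary, $(u,x)\in\mathcal C$. ∎

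### 4.4 Main theorem and consequences

**Theorem 4.6 (main theorem).** A layer with continuous activations and no affine unit is exact over a box if and only if (E1), (E2), and (E3) hold.

*Proof.* Combine Propositions 4.3–4.5. ∎

In particular, a regular layer is exact if and only if all cycles of $G$ are positive. Its input-sharing graph may be arbitrary.

**Corollary 4.7 (special classes).**

(a) Consider two adjacent ReLU units with one private input each. Let $[\underline p_j,\overline p_j]$ be the range of the private term of $v_j$, including the bias, and $[\underline s_j,\overline s_j]$ the range of its shared term. The pair is exact if and only if

$$\underline p_j+\overline s_j\le0\le\overline p_j+\underline s_j\qquad(j=1,2) \tag{4.3}$$

and $w_{1k}w_{2k}$ has the same sign for all shared inputs $k$.

(b) A layer with real-analytic activations, such as sigmoid, tanh, softplus, or GELU, is exact if and only if $H$ has no edges.

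(c) The layer $f_j=\operatorname{ReLU}(\sum_{k\in S_j}u_k-|S_j|+1)$, with $|S_j|\ge2$, is exact if and only if $G$ is a forest.

*Proof.* (a) Regularity is necessary by Proposition 4.3. Since $v_j$ takes both signs, regularity means $v_j\le0$ when the private term is smallest and $v_j\ge0$ when it is largest. This is (4.3). The cycles of $G$ correspond to pairs of shared inputs, so (E3) is the sign condition.

(b) An analytic function that is not affine is affine on no nondegenerate interval. So (E1) forces $D=\emptyset$, in which case all three conditions hold.

(c) Condition (E1) always holds, and unit $j$ is regular exactly when $|D_j|\le1$. ∎

The strict form of (4.3) is the edge regularity of [3]. Thus (a) contains [3, Theorem 5.3] and supplies its converse. In (c), $\mathcal R$ is the standard linearization, and we obtain the counterpart over the continuous box of the Berge-acyclicity theorem [6, 8].

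For a ReLU unit, the ideal formulation of [1] describes the polytope

$$\widehat{\mathcal C}_j=\operatorname{conv}\{(u,x_j,z_j)\mid u\in\mathcal U,\ z_j\in\{0,1\},\ (2z_j-1)v_j(u)\ge0,\ x_j=z_jv_j(u)\}.$$

**Corollary 4.8 (ideal formulations).** For a ReLU layer, the polytope $\{(u,x,z)\mid(u,x_j,z_j)\in\widehat{\mathcal C}_j\text{ for all }j\}$ has integral $z$ at every vertex if and only if (E1)–(E3) hold.

*Proof.* The polytope projects onto $\mathcal R$, and its points with integral $z$ project to the graph of $f$. So integrality implies exactness.

Conversely, add terms $e_jz_j$ to the objective, and define $V_j$ by maximizing over feasible $(p,z_j)$. Then $h_j$ is upper semicontinuous, which suffices in the proof of Lemma 3.3. Both perturbations in that proof keep $z_j$ feasible: the first preserves the sign of $v_j$, and the second preserves its value. The proof of Proposition 4.5 now shows that the polytope is the convex hull of its points with integral $z$. ∎

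**Corollary 4.9 (recognition).** For rational ReLU layers, deciding exactness is coNP-complete, even with two units and one shared input. It takes polynomial time if every unit has at most one private input.

*Proof.* A violation of (E1)–(E3) is certified by a face, a cycle, or both. For hardness, take a Subset Sum instance with positive integers $A_i$ and an integer target $0\le B\le\sum_iA_i$. Set

$$v_1=2\sum_{i\ge1}A_ip_i+2t-2B-1,\qquad v_2=p_0+t-1.$$

Here $G$ is a path and unit 2 is regular. Unit 1 violates (E1) exactly when some subset sums to $B$.

For the last claim, each unit has at most two $D_j$-faces in its own coordinates, so (E2) is easy to check, as is (E3). By Lemma 3.2 and its proof, (E1) holds on such a face exactly in two cases: $v_j$ does not take both signs, or all shared weights have equal absolute value and $v_j$ vanishes at a vertex. Both are checkable in polynomial time. ∎

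## 5 The Sharp Gap for Regular Layers

For $\mathcal Q\in\{\mathcal C,\mathcal R\}$, let $\operatorname{gap}_{\mathcal Q}(c,u)$ be the length of the interval $\{c^\top x\mid(u,x)\in\mathcal Q\}$. Following [4, 13], the *gap ratio* is the least $\rho\in[1,\infty]$ such that

$$\operatorname{gap}_{\mathcal R}(c,u)\le\rho\operatorname{gap}_{\mathcal C}(c,u)\qquad\text{for all }c,u.$$

Without regularity, it can be infinite even for one edge (Appendix A.2). For independent uniform signs $\sigma_1,\dots,\sigma_\Delta$, put

$$\beta_\Delta:=\frac1\Delta\,\mathbb E|\sigma_1+\dots+\sigma_\Delta|.$$

Thus $\beta_1=1$, $\beta_2=\beta_3=1/2$, $\beta_4=\beta_5=3/8$, and $\beta_\Delta\sim\sqrt{2/(\pi\Delta)}$.

### 5.1 A contracted copy of the relaxation inside the hull

We combine threshold rounding with the majority rule known from the Gale–Berlekamp switching problem [5].

**Proposition 5.1 (contraction).** Consider a regular layer with convex activations in which each input is used by at most $\Delta$ units. Let $\alpha=(1+\beta_\Delta)/2$. Then

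$$(u,x)\in\mathcal R\quad\Longrightarrow\quad\big(u,\ \alpha x+(1-\alpha)f(u)\big)\in\mathcal C.$$

In particular, $\rho\le1/\alpha$.

*Proof.* Let $\theta$ be uniform on $[0,1]$, and set

$$T_k^{+}=\mathbf 1[\theta\le u_k],\qquad T_k^{-}=\mathbf 1[1-\theta\le u_k].$$

Give each unit an independent uniform sign $\sigma_j$. Unit $j$ casts the vote $\sigma_j\operatorname{sgn}w_{jk}$ at every $k\in S_j$. At a private input, let $\varepsilon_k$ be the single vote. At a shared input, add independent uniform votes until there are $\Delta$, and let $\varepsilon_k$ be the majority, with ties broken fairly. Define $\xi_k=T_k^{\varepsilon_k}$. Then $\mathbb E\xi=u$.

At a shared input, $\varepsilon_k$ times the sum of the votes has mean $\Delta\beta_\Delta$. By symmetry, $\varepsilon_k$ agrees with any given vote with probability $\alpha$. Negating all signs preserves agreement, so this probability is unchanged by conditioning on $\sigma_j$.

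Fix $j$. Let $\xi'\in\{0,1\}^{S_j}$ use the vote of $j$ as the superscript of $T_k$ at every input. Let $\xi''$ use that vote on $P_j$ and its opposite on $D_j$. Both have mean $u_{S_j}$.

Given $(\theta,\sigma_j)$, the private part of $\xi$ is a fixed vertex, and the shared part has mean $\alpha\xi'_{D_j}+(1-\alpha)\xi''_{D_j}$. Regularity therefore gives

$$\mathbb Ef_j(\xi)=\alpha\,\mathbb Ef_j(\xi')+(1-\alpha)\,\mathbb Ef_j(\xi'').$$

After the inputs of negative weight are complemented, $\xi'$ has the threshold law. So $\mathbb Ef_j(\xi')\ge x_j$ by Lemma 2.2. Jensen's inequality gives $\mathbb Ef_j(\xi'')\ge f_j(u)$ and $x_j\ge f_j(u)$. With $y=\alpha x+(1-\alpha)f(u)$, we conclude that

$$\mathbb Ef_j(\xi)\ge y_j\ge f_j(u). \tag{5.1}$$

Now fix $(c,d)$. We claim that

$$\mathbb EV_j(\xi_{D_j})\ge c_jy_j+d_{P_j}^\top u_{P_j}. \tag{5.2}$$

For $c_j\ge0$, take $p=\xi_{P_j}$ in the definition of $V_j$ and use (5.1).

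For $c_j<0$, the function $V_j$ is a partial maximum of a jointly concave function, and hence is concave. It is also convex by Lemma 3.3, so it is affine. Therefore

$$\mathbb EV_j(\xi_{D_j})=V_j(u_{D_j})\ge c_jf_j(u)+d_{P_j}^\top u_{P_j},$$

and (5.2) follows from (5.1).

Summing (5.2) and using (3.2) gives $c^\top y+d^\top u\le\gamma^*(c,d)$ for all $(c,d)$. Hence $(u,y)\in\mathcal C$. ∎

### 5.2 The exact constant for every input-sharing graph

For the lower bounds we use ReLU layers without biases on $[-1,1]^n$. Such a unit is regular if it has a single private input whose weight is at least $\sum_{k\in D_j}|w_{jk}|$.

If $\mathbb E\xi=0$, then $\mathbb E\operatorname{ReLU}(v_j(\xi))=\frac12\mathbb E|v_j(\xi)|$. Using laws on two antipodal points, we obtain, for the indicator vector $c$ of a set $K$ of units,

$$\operatorname{gap}_{\mathcal R}(c,0)=\frac12\sum_{j\in K}\|w_j\|_1,\qquad\operatorname{gap}_{\mathcal C}(c,0)=\frac12\max_u\sum_{j\in K}|v_j(u)|. \tag{5.3}$$

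**Theorem 5.2 (sharp gap ratio).** Let $H$ be a graph with clique number $\Delta$. The supremum of $\rho$ over regular layers with convex activations and input-sharing graph $H$ equals

$$\frac{2}{1+\beta_\Delta}.$$

The supremum over ReLU layers in this class is the same.

*Proof.* The units that use a given input form a clique, so Proposition 5.1 gives the upper bound. This settles $\Delta=1$.

For $\Delta\ge2$, fix a clique $K$ of size $\Delta$ and $\delta>0$. Introduce an input $p_j$ for each of the $m$ units, an input $t_e$ for each edge of $H$, and an input $t_\varepsilon$ for each $\varepsilon\in\{\pm1\}^K$. Set

$$v_j=(1+m\delta)p_j+\delta\sum_{e\ni j}t_e+2^{-\Delta}\sum_\varepsilon\varepsilon_jt_\varepsilon,$$

where the last sum is omitted for $j\notin K$. This layer is regular and has graph $H$. Moreover,

$$\max_t\sum_{j\in K}\Big|2^{-\Delta}\sum_\varepsilon\varepsilon_jt_\varepsilon\Big|=\max_{\sigma\in\{\pm1\}^K}2^{-\Delta}\sum_\varepsilon|\sigma^\top\varepsilon|=\Delta\beta_\Delta.$$

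As $\delta\to0$, the ratio of the gaps in (5.3) tends to $2\Delta/(\Delta+\Delta\beta_\Delta)$. ∎

### 5.3 Relaxations by groups of units

Let $\mathcal R_r$ impose the exact hull of every sublayer with at most $r$ units. It is the strongest convex relaxation assembled from groups of that size.

**Theorem 5.3 (bounded groups do not improve the constant).** For all $r\ge1$, $\Delta\ge2$, and $\delta>0$, there is a regular ReLU layer such that $H$ has clique number $\Delta$, any two units share at most one input, and

$$\mathcal R_r=\mathcal R,\qquad\rho\ge\frac2{1+\beta_\Delta+\delta}.$$

*Proof.* Choose an integer $N\ge2$ with $2\delta^2N>\Delta\ln2$. Finite biregular bipartite graphs of arbitrarily large girth exist for any two degrees that are at least two [10]. Take one with $m$ units of degree $N$, with $mN/\Delta$ inputs of degree $\Delta$, and with girth greater than $\max\{2r,6\}$. Give its edges independent uniform signs $a_{jk}$, and put

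$$v_j=p_j+\frac1N\sum_{k\sim j}a_{jk}t_k.$$

The layer and all its sublayers are regular. The incidence graph of a sublayer with at most $r$ units is a forest. Such a sublayer is exact by Theorem 4.6, so $\mathcal R_r=\mathcal R$.

Since there are no cycles of length four or six, two units share at most one input, and every clique of $H$ has a common input. Hence the clique number is $\Delta$.

Finally,

$$\max_u\sum_j|v_j(u)|=m+\frac1N\max_{\sigma\in\{\pm1\}^m}\sum_k\Big|\sum_{j\sim k}\sigma_ja_{jk}\Big|.$$

For fixed $\sigma$, the summands indexed by $k$ are independent, lie in $[0,\Delta]$, and have mean $\Delta\beta_\Delta$. By Hoeffding's inequality, their sum exceeds $mN(\beta_\Delta+\delta)$ with probability at most $\exp(-2\delta^2mN/\Delta)<2^{-m}$. A union bound gives a signing for which the displayed maximum is at most $m(1+\beta_\Delta+\delta)$. Since $\sum_j\|w_j\|_1=2m$, the claim follows from (5.3). ∎

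## 6 Conclusion and Future Work

Conditions (E1)–(E3) characterize the layers over a box whose hull is the intersection of the one-unit hulls. For regular layers, the only obstruction is a negative cycle. With convex activations, the worst resulting loss depends on the input-sharing graph only through its clique number and is less than a factor of two.

The criterion concerns all objectives in (1.1), so an inexact layer may still give the correct bound for a particular objective. We leave open the corresponding questions for objectives with $d=0$ and for several layers, as well as the gap ratio for nonconvex activations.

## References

1. R. Anderson, J. Huchette, W. Ma, C. Tjandraatmadja, J. P. Vielma. Strong mixed-integer programming formulations for trained neural networks. *Math. Program.* 183, 2020.
2. G. Azuma, S. Kim, M. Yamashita. Tight semidefinite relaxations for verifying robustness of neural networks. arXiv:2504.09934.
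3. G. Azuma, S. Kim, M. Yamashita. Order-2 tightness of block-sparse SOS relaxations for one-layer ReLU network verification with a matching input-sharing graph. arXiv:2607.20013.
4. N. Boland, S. S. Dey, T. Kalinowski, M. Molinaro, F. Rigterink. Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions. *Math. Program.* 162, 2017.
5. T. A. Brown, J. H. Spencer. Minimization of ±1 matrices under line shifts. *Colloq. Math.* 23, 1971.
6. C. Buchheim, Y. Crama, E. Rodríguez-Heck. Berge-acyclic multilinear 0–1 optimization problems. *European J. Oper. Res.* 273, 2019.
7. P. Carrasco, G. Muñoz. Tightening convex relaxations of trained neural networks: a unified approach for convex and S-shaped activations. arXiv:2410.23362.
8. A. Del Pia, A. Khajavirad. The multilinear polytope for acyclic hypergraphs. *SIAM J. Optim.* 28, 2018.
9. J. Gouveia, T. Netzer. Positive polynomials and projections of spectrahedra. *SIAM J. Optim.* 21, 2011.
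10. Z. Füredi, F. Lazebnik, Á. Seress, V. A. Ustimenko, A. J. Woldar. Graphs of prescribed girth and bi-degree. *J. Combin. Theory Ser. B* 64, 1995.
11. F. Harary. On the notion of balance of a signed graph. *Michigan Math. J.* 2, 1953.
12. L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, Springer, 1983.
13. J. Luedtke, M. Namazifar, J. Linderoth. Some results on the strength of relaxations of multilinear functions. *Math. Program.* 136, 2012.
14. R. Misener, J. B. Smadbeck, C. A. Floudas. Dynamically generated cutting planes for mixed-integer quadratically constrained quadratic programs and their incorporation into GloMIQO 2. *Optim. Methods Softw.* 30, 2015.
15. M. N. Müller, G. Makarchuk, G. Singh, M. Püschel, M. Vechev. PRIMA: general and precise neural network certification via scalable convex hull approximations. POPL, 2022.
16. G. Singh, R. Ganvir, M. Püschel, M. Vechev. Beyond the single neuron convex barrier for neural network certification. NeurIPS, 2019.
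17. M. Tawarmalani. Inclusion certificates and simultaneous convexification of functions. Optimization Online, 2010.
18. M. Tawarmalani, J.-P. P. Richard, C. Xiong. Explicit convex and concave envelopes through polyhedral subdivisions. *Math. Program.* 138, 2013.
19. C. Tjandraatmadja, R. Anderson, J. Huchette, W. Ma, K. Patel, J. P. Vielma. The convex relaxation barrier, revisited: tightened single-neuron relaxations for neural network verification. NeurIPS, 2020.
20. Q. Yu, S. Küçükyavuz. Convexification of classes of mixed-integer sets with L♮-convexity. arXiv:2511.19754.

## Appendix A: Concrete Examples

All units in this appendix are ReLUs, and all inputs range over $[-1,1]$.

### A.1 Two edges of shared rank two

Let $v_1=p_1+\frac12(t_1+t_2)$. With $v_2=p_2+\frac13(2t_1+t_2)$, the pair is exact by Corollary 4.7(a), although its shared weight vectors are linearly independent.

With $v_2=p_2+\frac12(t_1-t_2)$, the cycle of $G$ is negative. By (5.3), over $u=0$ the sum $x_1+x_2$ ranges over $[0,2]$ in $\mathcal R$ and over $[0,3/2]$ in $\mathcal C$. This attains the constant $4/3$.

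### A.2 Two failures of regularity

Consider the path

$$v_1=2p_1+t_1,\qquad v_2=\tfrac32p_2+t_1+t_2,\qquad v_3=2p_3+t_2.$$

Both edges are regular rank-one edges in the edge-by-edge sense of [3]. However, at $p_2=-1$ and $t_2=1$ we have $v_2=t_1-\frac12$, so (E1) fails. On this face, take $p_1=t_1=0$ and $x_1=3/2$. Every representation has $(p_1,t_1)=\pm(1,1)$ with equal probabilities. This forces $x_2=1/4$, whereas $\mathcal R$ allows $x_2=0$. Thus edge-by-edge regularity does not extend the hull theorem of [3] to forests.

Next let $v_j=p_j+\lambda t$ for $j=1,2$. The pair is exact for $0<\lambda\le1$. For $\lambda>1$, the two units coincide and are not affine on the edge $p_1=p_2=1$. At its midpoint, $c=(1,-1)$ has zero gap in $\mathcal C$ and positive gap in $\mathcal R$. So $\rho$ jumps from $1$ to $\infty$ exactly where regularity ends.

### A.3 Hull descriptions and SOS certificates

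For an exact ReLU layer, Farkas' lemma certifies every valid affine inequality with constant multipliers, provided the facets of the one-unit hulls are among the generators. That proviso cannot be dropped.

Take the regular rank-one edge $v_1=u_2+u_1/2$, $v_2=u_3-u_1/2$ from the appendix of [3], and put $y_j=x_j-v_j$. The maximum of $x_1+x_2$ is $2$. In the coordinates $(u_2,u_3,x_1,y_1,y_2)$, a certificate of this bound from the generators of [3] would read

$$(1-u_2)+(1-u_3)-y_1-y_2=\sigma_0+\sum_g\sigma_g\,g+\tau_1x_1y_1+\tau_2x_2y_2,$$

where $g$ runs over $1\pm u_k$, $x_j$, $y_j$, the $\sigma$'s are SOS, and the $\tau$'s are polynomials.

The left side vanishes on the line $L=\{u_2=u_3=1,\ y_1=y_2=0\}$, which contains the feasible segment $\frac12\le x_1\le\frac32$. Hence $\sigma_0$, and each $\sigma_g$ with $g\not\equiv0$ on $L$, vanishes on this segment and so on all of $L$. Being SOS, these polynomials also have zero gradient on $L$.

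Differentiate the identity with respect to $y_1$ at the point of $L$ with $x_1=0$. The result is $-1=\sigma_{y_1}\ge0$, a contradiction. (Related first-order obstructions appear in [9].)

So no certificate of any degree exists, and the membership asserted in [3, Theorem 5.12] fails for this edge. Its proof invokes [2] for a unit with several box inputs, whereas the box results of [2] concern units with one input each. The hull theorem [3, Theorem 5.3] is unaffected.
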